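# Lower Bounds on the Number of Measurements for Strong Null Space Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rows an $m\times n$ matrix needs in order to satisfy the null space property of order $s$ with a small constant $\varepsilon$. For $0<\varepsilon\le1/4$ and $n\ge s/\varepsilon^2$, we prove that
$$m\ge \frac{s\log(n/s)}{68\,\varepsilon^2\log(1/\varepsilon)},$$
which Gaussian matrices match up to a factor $O(\log(1/\varepsilon))$. The same bound holds for deterministic $L_1$ sparse recovery with approximation factor $1+\varepsilon$, where the previous lower bound was of order $s/\varepsilon^2+s\log(n/s)/\varepsilon$. A second bound shows that $m\varepsilon^2/s$ must diverge when $s$ and $\varepsilon^2n/s$ both do. We apply these results to the $L_1/L_2$ model. For $s\ge3$ and $n\ge s(s+1)^2$, the strong null space property of Rahimi, Wang, Dong, and Lou requires $\Omega(s^3\log n/\log s)$ rows. For $s\ge10$ and $n\ge s^2$, the best choice of order and of constant $\varepsilon\le1/4$ in their local optimality theorem lowers the exponent from $3$ to $3/2$, and no further.

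## 1. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from the data $Ax$, where $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ has few rows. Recovery guarantees often ask that no vector in the kernel of $A$ be concentrated on a few coordinates. We use the following quantitative form of the null space property [3].

**Definition 1.1.** Let $1\le s\le n$ and $\varepsilon>0$. The matrix $A$ satisfies NSP$(s,\varepsilon)$ if
$$\|v_S\|_1\le\varepsilon\|v_{\bar S}\|_1\qquad\text{for all } v\in\ker A,\quad S\subset[n],\quad |S|\le s.$$

For exact recovery by $L_1$ minimization, any constant $\varepsilon<1$ suffices. Much smaller constants appear in the theory of the scale invariant model
$$\min_z\ \frac{\|z\|_1}{\|z\|_2}\quad\text{s.t.}\quad Az=Ax. \tag{1.1}$$
Rahimi, Wang, Dong, and Lou [12] introduced the *strong null space property* (sNSP), which is NSP$(s,\frac1{s+1})$. They proved that it makes every nonzero $s$-sparse $x$ a local minimizer of (1.1). Xu, Narayan, Tran, and Webster [14] relaxed the constant to $1/(\sqrt s+2)$ for $s>6$. They also obtained global recovery from a lower bound on $\|v\|_1/\|v\|_2$ over the kernel. Sufficient conditions for more general ratios appear in [15].

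Small constants also arise when one asks for a decoder $\Delta$ such that
$$\|x-\Delta(Ax)\|_1\le(1+\varepsilon)\min_{|S|\le s}\|x_{\bar S}\|_1\qquad\text{for all }x\in\mathbb R^n. \tag{1.2}$$
For fixed $\varepsilon$, the optimal number of rows has order $s\log(en/s)$ [6, 8]. For small $\varepsilon$, Indyk and Ružić [9] achieved (1.2) with $O(s\log(en/s)/\varepsilon^2)$ rows. The best lower bound we know of, in the nontrivial range of $n$, is due to Nelson, Nguyen, and Woodruff [11]:
$$m=\Omega\Big(\frac{s}{\varepsilon^2}+\frac{s\log(n/s)}{\varepsilon}\Big). \tag{1.3}$$
These results leave open whether the coefficient of $s\log(n/s)$ grows like $1/\varepsilon$ or like $1/\varepsilon^2$. At the parameters of the sNSP, the two possibilities are $s^2\log n$ and $s^3\log n$.

We show that the quadratic dependence is correct up to a factor $\log(1/\varepsilon)$, whenever $\varepsilon\le1/4$ and $n\ge s/\varepsilon^2$. The proof extends the Welch bound [13] from single columns to sets of $s$ columns. When $n/s$ is polynomial in $1/\varepsilon$, this argument gives only the order $s/\varepsilon^2$, so we prove a second bound by a different method. Together, the two bounds exceed (1.3) by an unbounded factor whenever $s$, $1/\varepsilon$, and $\varepsilon^2n/s$ all tend to infinity.

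Section 2 presents the lower bounds, and Section 3 applies them to (1.1) and (1.2). Section 4 compares them with known matrices. Section 5 concludes, and the Appendix contains the proof of the second bound. Logarithms are natural throughout.

## 2. Rationales of the lower bounds

### 2.1. Toy example

Take $s=1$, and suppose that for each $i$ there is a vector $y_i$ with $\langle y_i,a_i\rangle=1$ and $|\langle y_i,a_j\rangle|\le\varepsilon$ for $j\ne i$. The matrix with entries $\langle y_i,a_j\rangle^d$ is close to the identity for large $d$, so its rank is large. Its rank is also at most the dimension of the space of forms of degree $d$ in $m$ variables. This is the argument of Welch [13] and Alon [1]; see [10] for a related use of entrywise powers.

Now take $s=2$, and let $y$ take the value $1$ at two prescribed columns and small values elsewhere. We test a candidate pair $(j,j')$ by the product $\langle y,a_j\rangle^d\langle y,a_{j'}\rangle^d$. Each wrong index contributes a factor of size at most $\varepsilon^d$. Thus we obtain a near-identity matrix indexed by pairs, while the degree only doubles. For general $s$, this multiplies the lower bound by $s$ and preserves its dependence on $\varepsilon$.

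### 2.2. Theoretical properties

Under NSP$(s,\varepsilon)$, any $s$ columns are linearly independent, so $\operatorname{rank}A\ge s$. A standard duality argument supplies the vectors used above.

**Lemma 2.1.** *Suppose $A$ satisfies NSP$(s,\varepsilon)$. For every $S$ with $|S|\le s$ and every $\xi\in\{\pm1\}^S$, there is $y\in\mathbb R^m$ such that $\langle y,a_i\rangle=\xi_i$ for $i\in S$ and $|\langle y,a_j\rangle|\le\varepsilon$ for $j\notin S$.*

*Proof.* On the subspace $\{v_{\bar S}:v\in\ker A\}$, the functional $v_{\bar S}\mapsto-\langle\xi,v_S\rangle$ is well defined and has norm at most $\varepsilon$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by some $u\in\mathbb R^{\bar S}$ with $\|u\|_\infty\le\varepsilon$. The vector $(\xi,u)$ is orthogonal to $\ker A$, so it equals $A^Ty$ for some $y$. ∎

**Proposition 2.2.** *Suppose $A\in\mathbb R^{m\times n}$ satisfies NSP$(s,\varepsilon)$, and let $N=\lfloor n/s\rfloor$. For every integer $d\ge1$,*
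$$\binom{m+sd-1}{sd}\ \ge\ \left(\frac{N}{1+(N-1)\varepsilon^{2d}}\right)^{s}. \tag{2.1}$$

*Proof.* Choose disjoint sets $G_1,\dots,G_s\subset[n]$ of size $N$, and let $G=G_1\times\dots\times G_s$. For $\mathbf i=(i_1,\dots,i_s)\in G$, let $y_{\mathbf i}$ be given by Lemma 2.1 with $S=\{i_1,\dots,i_s\}$ and all signs positive. Define a square matrix by
$$H_{\mathbf i\mathbf j}=\prod_{l=1}^s\langle y_{\mathbf i},a_{j_l}\rangle^d,\qquad \mathbf i,\mathbf j\in G.$$
Each column of $H$ lists the values, at the points $y_{\mathbf i}$, of a homogeneous polynomial of degree $sd$ in $m$ variables. Hence $\operatorname{rank}H$ is at most the left side of (2.1).

The $l$-th factor equals $1$ if $j_l=i_l$. Otherwise $j_l\notin S$, because the groups are disjoint, and the factor has modulus at most $\varepsilon^d$. Therefore
$$\operatorname{tr}H=N^s,\qquad \|H\|_F^2\le N^s\big(1+(N-1)\varepsilon^{2d}\big)^s.$$
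If $P$ is the orthogonal projection onto the column space of $H$, then
$$(\operatorname{tr}H)^2=(\operatorname{tr}PH)^2\le\operatorname{rank}(H)\,\|H\|_F^2.$$
This proves (2.1). ∎

For $s=1$, inequality (2.1) is the Welch bound with $\varepsilon$ in place of the coherence. A suitable choice of $d$ gives our main result.

**Theorem 2.3.** *Suppose $A\in\mathbb R^{m\times n}$ satisfies NSP$(s,\varepsilon)$ with $0<\varepsilon\le1/4$. If $n\ge s/\varepsilon^2$, then*
$$m\ge\frac{s\log(n/s)}{68\,\varepsilon^2\log(1/\varepsilon)}. \tag{2.2}$$
*If $n<s/\varepsilon^2$, then $m\ge n/34$.*

*Proof.* Suppose $n\ge s/\varepsilon^2$, and take
$$d=\Big\lfloor\frac{\log(n/s)}{2\log(1/\varepsilon)}\Big\rfloor\ge1.$$
Then $1/N\le2s/n\le2\varepsilon^{2d}$, so the right side of (2.1) is at least $(3\varepsilon^{2d})^{-s}$. The left side is at most $\big(e(1+\frac m{sd})\big)^{sd}$. Taking roots gives
$$\frac m{sd}\ge\frac1{3e\varepsilon^2}-1\ge\Big(\frac1{3e}-\frac1{16}\Big)\frac1{\varepsilon^2}\ge\frac1{17\varepsilon^2}.$$
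Since $d\ge\log(n/s)/(4\log(1/\varepsilon))$, we obtain (2.2).

Now suppose $n<s/\varepsilon^2$. If $n<16s$, then $m\ge s>n/16$. Otherwise, apply (2.2) with the larger constant $\sqrt{s/n}\le1/4$. ∎

When $n/s$ is polynomial in $1/\varepsilon$, the ratio of logarithms in (2.2) is bounded. For $s=1$ this reflects the true number of rows, as Section 4 shows. The next theorem, proved in the Appendix, shows that large orders behave differently.

**Theorem 2.4.** *There is an absolute constant $c>0$ with the following property. If $A\in\mathbb R^{m\times n}$ satisfies NSP$(s,\varepsilon)$, where $0<\varepsilon\le1/4$ and $R:=\varepsilon^2n/s\ge16$, then*
$$m\ge c\,\frac s{\varepsilon^2}\,\min\left\{s,\ \Big(\frac{\log R}{\log\log R}\Big)^{1/3}\right\}. \tag{2.3}$$

The ratio of (2.2) to the second term of (1.3) diverges as $\varepsilon\to0$. The ratio of (2.3) to the first term diverges as $s,R\to\infty$. This is the comparison announced in the introduction.

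## 3. Applications to recovery models

### 3.1. $L_1/L_2$ under the sNSP

Setting $\varepsilon=1/(s+1)$ in Theorems 2.3 and 2.4 gives the following bounds.

**Corollary 3.1.** *Suppose $A\in\mathbb R^{m\times n}$ satisfies the sNSP of order $s\ge3$, and $n\ge s(s+1)^2$. Then*
$$m\ge\frac{s(s+1)^2\log(n/s)}{68\log(s+1)}.$$
*If moreover $s\ge32$ and $n\ge s^4$, then also $m=\Omega\big(s^3(\log s/\log\log s)^{1/3}\big)$.*

In the same way, the relaxed condition of [14] requires $\Omega(s^2\log n/\log s)$ rows when $s>6$ and $n\ge s(\sqrt s+2)^2$.

### 3.2. $L_1/L_2$ under other null space conditions

One can try to improve the theorem of [12] by changing the order as well as the constant. Fix $s$ and $n$, and let $1\le t\le n$ and $0<\varepsilon\le1/4$. We call the pair $(t,\varepsilon)$ *sufficient* if, for every matrix with $n$ columns satisfying NSP$(t,\varepsilon)$, every nonzero $s$-sparse $x$ is a local minimizer of (1.1).

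**Theorem 3.2.** *Let $s\ge10$, $n\ge s^2$, $1\le t\le n$, and $0<\varepsilon\le1/4$. Put $\rho=\min\{1/\sqrt s,\ t/s\}$.*

1. *If $\varepsilon\le\rho/10$, then under NSP$(t,\varepsilon)$ every nonzero $s$-sparse $x$ is the unique global minimizer of (1.1).*
2. *If $\varepsilon\ge11\rho$ and $t\le\varepsilon^2n$, then $(t,\varepsilon)$ is not sufficient.*
3. *If $(t,\varepsilon)$ is sufficient, then every $m\times n$ matrix satisfying NSP$(t,\varepsilon)$ has*
$$m\ge\frac{s^{3/2}\log n}{6200\log s}.$$

*Proof.* (1) Let $v\in\ker A\setminus\{0\}$, and let $T$ index its $t$ entries of largest modulus. Then
$$\|v\|_2^2\le\|v_T\|_1^2+\frac{\|v_T\|_1}{t}\|v_{\bar T}\|_1\le\Big(\varepsilon^2+\frac\varepsilon t\Big)\|v\|_1^2<\frac{\|v\|_1^2}{9s}.$$
This is the recovery condition of [14, Theorem 4.1]. For completeness, let $S=\operatorname{supp}x$ and $r=\|x\|_1/\|x\|_2\le\sqrt s$. Then
$$\|x+v\|_1\ge\|x\|_1+\|v\|_1-2\|v_S\|_1>\|x\|_1+\sqrt s\,\|v\|_2\ge r\|x+v\|_2.$$

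(2) Put $k=s-1$. For $\alpha,\beta\ge0$, consider
$$x=(\sqrt k,\underbrace{1,\dots,1}_{k},0,\dots,0),\qquad v=\Big(\alpha,\underbrace{-\beta,\dots,-\beta}_{k},\tfrac1{n-s},\dots,\tfrac1{n-s}\Big),$$
and choose $A$ with kernel spanned by $v$. The right derivative of $\|x+uv\|_1/\|x+uv\|_2$ at $u=0$, multiplied by $\|x\|_2$, is
$$1+\sum_{i\le s}\Big(1-\frac{\|x\|_1}{\|x\|_2^2}x_i\Big)v_i=1-\alpha\,\frac{\sqrt k-1}2-\beta\,\frac{k-\sqrt k}2.$$
Since $k\ge9$, the two fractions on the right exceed $\sqrt s/4$ and $s/4$, respectively. Choose $(\alpha,\beta)=(4/\sqrt s,0)$ if $\rho=1/\sqrt s$, and $(\alpha,\beta)=(0,4/s)$ otherwise. The derivative is negative, so $x$ is not a local minimizer.

Let $|T|\le t$. The first $s$ coordinates contribute at most $4\rho\le4\varepsilon/11$ to $\|v_T\|_1$. The others contribute at most $2t/n\le\varepsilon/2\le1/8$. Thus $\|v_T\|_1\le7\varepsilon/8$ and $\|v_{\bar T}\|_1\ge7/8$, so $A$ satisfies NSP$(t,\varepsilon)$.

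(3) If $t>\varepsilon^2n$, Theorem 2.3 gives $m\ge n/34\ge s^2\log n/(68\log s)$. Otherwise put $Q=t/\varepsilon^2\le n$. Part (2) gives $\varepsilon<11\rho$, whence
$$121\,Q\ge\max\{ts,\ s^2/t\}\ge s^{3/2}.$$
We use Theorem 2.3, the inequalities $1\le t<Q\le n$, and the monotonicity of $u/\log u$ for $u\ge e$ to get
$$m\ge\frac Q{34}\,\frac{\log(n/t)}{\log(Q/t)}\ge\frac{Q\log n}{34\log(121Q)}\ge\frac{s^{3/2}\log n}{34\cdot121\cdot\frac32\log s}.\qquad∎$$

### 3.3. Recovery with approximation factor $1+\varepsilon$

**Corollary 3.3.** *Suppose that $A$ and an arbitrary decoder $\Delta$ satisfy (1.2). Then the bounds of Theorems 2.3 and 2.4 hold under their respective assumptions on $n$, $s$, and $\varepsilon$.*

*Proof.* Taking $x=0$ in (1.2) gives $\Delta(0)=0$. Taking $x=v\in\ker A$ then gives $\|v\|_1\le(1+\varepsilon)\|v_{\bar S}\|_1$ for $|S|\le s$, which is NSP$(s,\varepsilon)$. ∎

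## 4. Comparison with known matrices

**Gaussian matrices.** If the restricted isometry constant of order $2s$ is at most $\delta<1$, then NSP$(s,\sqrt2\delta/(1-\delta))$ holds [2, Lemma 2.2]. A normalized Gaussian matrix with $C\delta^{-2}s\log(en/s)$ rows has such a constant with high probability [7, Chapter 9]. Hence (2.2) is optimal up to a factor $O(\log(1/\varepsilon))$ throughout its range.

Part (1) of Theorem 3.2 allows $t=\lceil\sqrt s\rceil$ and $\varepsilon=1/(10\sqrt s)$. For $s\ge10$ and $n\ge s^4$, we therefore obtain the following row counts, up to absolute constants.

| Hypothesis for local optimality | Necessary | Sufficient |
|---|---|---|
| sNSP [12] | $s^3\log n/\log s$ | $s^3\log n$ |
| Relaxed constant [14] | $s^2\log n/\log s$ | $s^2\log n$ |
| Best sufficient pair $(t,\varepsilon)$ | $s^{3/2}\log n/\log s$ | $s^{3/2}\log n$ |

The model (1.1) itself recovers all $s$-sparse vectors from $O(s\log(en/s))$ Gaussian measurements, by [14, Theorem 4.1] and [8]. The last row therefore shows that any proof based on a single condition NSP$(t,\varepsilon)$ with $\varepsilon\le1/4$ loses a factor of order at least $\sqrt s/\log s$.

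**Incoherent matrices.** For a prime $p$ and an integer $0<r<p$, DeVore [4] constructed $p^{r+1}$ unit vectors in $\mathbb R^{p^2}$ with coherence at most $r/p$. Every vector in the kernel of the resulting matrix satisfies $\|v\|_\infty\le(r/p)\|v\|_1$. Choosing $p$ between $2rs/\varepsilon$ and $4rs/\varepsilon$ gives NSP$(s,\varepsilon)$ with at most $16r^2s^2/\varepsilon^2$ rows, whenever $\varepsilon\le1/4$ and $n\le\varepsilon^{-r}$.

For fixed $r$, this has two consequences. The case $s=1$ shows that the factor $\log(1/\varepsilon)$ cannot be deleted from (2.2) in general. Also, Theorem 2.4 has the optimal order $s^2/\varepsilon^2$ whenever $n\le\varepsilon^{-r}$ and the minimum in (2.3) equals $s$.

## 5. Conclusions and future works

For $\varepsilon\le1/4$ and $n\ge s/\varepsilon^2$, we have determined the number of rows required by NSP$(s,\varepsilon)$, and by the guarantee (1.2), up to a factor $O(\log(1/\varepsilon))$. This identifies $3$ as the sparsity exponent of the sNSP, and $3/2$ as the best exponent obtainable by changing its two parameters in the range of Theorem 3.2.

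We have not closed the remaining logarithmic gap. We expect that Gaussian matrices are optimal up to a constant for the sNSP when $s^4\le n\le s^{O(1)}$. Proving this amounts to replacing the second entry of the minimum in (2.3) by $\log R$ in that range.

## Appendix: proof of Theorem 2.4

We draw a column $J$ at random, and then draw $s$ signed columns that are slightly biased towards it. We will show that the vector of Lemma 2.1 is then too large at $a_J$. The difficulty is that observing the signed columns changes the second moment matrix of $a_J$. To control this change, we first choose a distribution whose second moment matrix is stable under conditioning. The bias is a Riesz product, as in classical harmonic analysis. The trade-off between entropy and a log-determinant is in the spirit of Eldan [5].

Row operations and deletion of dependent rows preserve the kernel. We may therefore assume that $A$ has rank $m$ and that $\frac1n\sum_ja_ja_j^T=I$. For a probability vector $\nu$ on $[n]$, write $\Sigma_\nu=\sum_j\nu_ja_ja_j^T$.

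**Lemma A.1.** *Let $\eta>0$ and $\Lambda\ge2$. There is a probability vector $\mu$ such that, with $B=\Sigma_\mu+\eta I$,*
$$a_j^TB^{-1}a_j\le2m\quad\text{whenever }\mu_j>0,\qquad \|\mu\|_\infty\le\frac{\Lambda(1+1/\eta)^\Lambda}{n}. \tag{A.1}$$
*Moreover, for every random probability vector $\nu$ with mean $\mu$, the matrix $M=B^{-1/2}(\Sigma_\nu+\eta I)B^{-1/2}$ satisfies*
$$\mathbb E\operatorname{tr}\big[(M-I)^2(M+I)^{-1}\big]\le\frac{2m}\Lambda\,\mathbb E\log\frac{\|\nu\|_2^2}{\|\mu\|_2^2}. \tag{A.2}$$

*Proof.* Let $\mu$ minimize, over the probability simplex, the function
$$\Psi(\mu)=\frac1m\log\det(\Sigma_\mu+\eta I)+\frac1\Lambda\log\big(n\|\mu\|_2^2\big).$$
Its value at the uniform vector is $\log(1+\eta)$, and its first term is at least $\log\eta$. Hence $n\|\mu\|_2^2\le(1+1/\eta)^\Lambda$.

On the support of $\mu$, the partial derivatives
$$\frac{a_j^TB^{-1}a_j}{m}+\frac{2\mu_j}{\Lambda\|\mu\|_2^2}$$
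are all equal. Their $\mu$-average is at most $1+2/\Lambda\le2$. Both summands are nonnegative, which gives (A.1).

Finally, $\Psi(\nu)\ge\Psi(\mu)$ and $\mathbb EM=I$ imply
$$\mathbb E\operatorname{tr}(M-I-\log M)\le\frac m\Lambda\,\mathbb E\log\frac{\|\nu\|_2^2}{\|\mu\|_2^2}.$$
For $u>0$ we have $u-1-\log u=\int_1^u\frac{z-1}z\,dz\ge\frac{(u-1)^2}{2(u+1)}$. Applying this to the eigenvalues of $M$ proves (A.2). ∎

**Lemma A.2.** *Let $1\le K\le s/8$ and $\Lambda=2400K^3$. If $A$ satisfies NSP$(s,\varepsilon)$ and $n/m\ge10\Lambda(1+100K^2)^\Lambda$, then $\varepsilon>\frac1{10}\sqrt{Ks/m}$.*

*Proof.* Set
$$\eta=\frac1{100K^2},\qquad\theta=\sqrt{\frac K{sm}},\qquad\gamma=s\theta=\sqrt{\frac{Ks}m},$$
and suppose that $\varepsilon\le\gamma/10$. Since $s\le m$ and $K\ge1$, we have $s/m\le\min\{\gamma,\gamma^2\}$. Take $\mu$ and $B$ from Lemma A.1, so that $\|\mu\|_\infty\le1/(10m)$.

*Step 1: the random columns.* For $i,j$ in the support of $\mu$, define
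$$f_{ij}=a_i^TB^{-1}a_j,\qquad q_{ij}=1+\theta|f_{ij}|-\theta\sum_k\mu_k|f_{kj}|.$$
By (A.1) and $\Sigma_\mu\preceq B$, we have $|f_{ij}|\le2m$ and $\sum_i\mu_if_{ij}^2\le2m$. Since $\theta\sqrt{2m}\le1/2$, it follows that
$$\tfrac12+\theta|f_{ij}|\le q_{ij}\le1+2\theta m,\qquad\sum_i\mu_iq_{ij}=1.$$
Draw $J$ from $\mu$. Given $J=j$, draw $s$ independent pairs $(i_l,\sigma_l)$ with
$$\mathbb P(i_l=i,\ \sigma_l=\sigma\mid J=j)=\tfrac12\mu_i\,(q_{ij}+\sigma\theta f_{ij}),\qquad\sigma=\pm1.$$

Let $D_l$ consist of the indices $i_k$ with $k\ne l$ and the signs $\sigma_k$ with $k<l$. Let $\nu_l$ be the conditional law of $J$ given $D_l$, so that $\mathbb E\nu_l=\mu$. We claim that
$$\mathbb E\log\frac{\|\nu_l\|_2^2}{\|\mu\|_2^2}\le4K. \tag{A.3}$$

Let $\mathbb E_0$ refer to independent indices with law $\mu$ and independent uniform signs. Let $Z_j$ be the density of $D_l$ given $J=j$ with respect to this law. It is a product of $s-1$ independent factors of the form $q_{ij}$ or $q_{ij}+\sigma\theta f_{ij}$. Each factor has second moment at most $1+4\theta^2m=1+4K/s$, so $\mathbb E_0Z_j^2\le e^{4K}$.

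Put $\bar Z=\sum_j\mu_jZ_j$ and $Y=\sum_j\mu_j^2Z_j^2/\|\mu\|_2^2$. Then $\bar Z$ is the density of $D_l$, and $\nu_l(j)=\mu_jZ_j/\bar Z$. The left side of (A.3) equals
$$\mathbb E\log(Y/\bar Z)-\mathbb E\log\bar Z\le\log\mathbb E_0Y\le4K,$$
by Jensen's inequality and the nonnegativity of relative entropy.

*Step 2: an upper bound.* Let $S=\{i_1,\dots,i_s\}$, and call $l$ *fresh* if $i_l\notin\{i_1,\dots,i_{l-1}\}$. For each choice of indices and signs, Lemma 2.1 gives a vector $y$ with $\langle y,a_{i_l}\rangle=\sigma_l$ for fresh $l$ and $|\langle y,a_j\rangle|\le\varepsilon$ for $j\notin S$. Replacing $y(\sigma)$ by $(y(\sigma)-y(-\sigma))/2$, we may assume that $y$ is odd in the signs. We have
$$\mathbb E\langle y,a_J\rangle\le\varepsilon+\mathbb P(J\in S)\le\varepsilon+s\|\mu\|_\infty(1+2\theta m)\le0.4\,\gamma. \tag{A.4}$$

Let $y_l$ be the *uniform* average of $y$ over $\sigma_{l+1},\dots,\sigma_s$, with all indices fixed. Then $y_0=0$, $y_s=y$, and
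$$y_l-y_{l-1}=\sigma_lw_l,$$
where $w_l$ depends only on $D_l$ and $i_l$. We write $w_l(i)$ for its value when $i_l$ is replaced by $i$. The construction gives two facts:

- If $j\notin S$, then $|\langle y_l,a_j\rangle|\le\varepsilon$ for all $l$.
- If $j\in S$, then $\langle w_l,a_j\rangle$ equals $1$ when $j=i_l$ and $l$ is fresh, and equals $0$ otherwise.

*Step 3: the size of the increments.* For quantities $g_l(i)$, abbreviate $\mathcal E[g]=\sum_l\mathbb E\sum_i\mu_i\,g_l(i)$. We claim that
$$\mathcal E\big[w_l(i)^T\Sigma\,w_l(i)\big]\le K\gamma^2\qquad\text{for }\Sigma=\Sigma_{\nu_l},\ \Sigma_\mu,\ \text{and } I. \tag{A.5}$$
In the first case let $J'=J$. In the other two, let $J'$ be an independent index with law $\mu$ or the uniform law, respectively. The left side of (A.5) is then $\mathcal E[\langle w_l(i),a_{J'}\rangle^2]$.

Consider first the terms in which $J'$ belongs to the set $S$ formed with $i$ in position $l$. They vanish unless $i=J'$, so their total is at most $s\|\mu\|_\infty\le\gamma^2/10$. For the remaining terms, recall that the conditional law of $i_l$ is $\mu_iq_{iJ}\ge\mu_i/2$. Their total is therefore at most
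$$2\,\mathbb E\Big[\mathbf 1_{J'\notin S}\sum_ld_l^2\Big],\qquad d_l=\langle w_l,a_{J'}\rangle.$$

Condition on $J,J',i_1,\dots,i_s$ with $J'\notin S$, and denote the conditional expectation by $\mathbb E'$. The signs are now independent, with means $\tau_l=\theta f_{i_lJ}/q_{i_lJ}$. The process $X_l=\langle y_l,a_{J'}\rangle$ satisfies $X_0=0$, $|X_l|\le\varepsilon$, and
$$X_l^2=X_{l-1}^2+2\sigma_lX_{l-1}d_l+d_l^2.$$
Both $X_{l-1}$ and $d_l$ depend only on earlier signs. Summing over $l$ gives
$$\sum_l\mathbb E'd_l^2\le\varepsilon^2+2\varepsilon\sum_l|\tau_l|\,\mathbb E'|d_l|\le\varepsilon^2+\frac12\sum_l\mathbb E'd_l^2+2\varepsilon^2\sum_l\tau_l^2.$$
Also, $\mathbb E[\tau_l^2\mid J]=\theta^2\sum_i\mu_if_{iJ}^2/q_{iJ}\le4K/s$. The remaining terms thus total at most $4\varepsilon^2+32K\varepsilon^2\le0.36K\gamma^2$, which proves (A.5).

*Step 4: a lower bound.* Given $J$, the pair $(i_l,\sigma_l)$ is independent of $D_l$. Averaging first over this pair, and then over $J$ given $D_l$, yields
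$$\mathbb E\langle y,a_J\rangle=\sum_l\mathbb E\,\sigma_l\langle w_l,a_J\rangle=\theta\,\mathcal E\big[w_l(i)^T\Sigma_{\nu_l}B^{-1}a_i\big].$$
Let $M_l$ be the matrix of Lemma A.1 associated with $\nu_l$. Then
$$\Sigma_{\nu_l}B^{-1}=I-\eta B^{-1}+B^{1/2}(M_l-I)B^{-1/2}.$$
We estimate the three contributions in turn.

Since $\langle w_l(i),a_i\rangle$ is the indicator that $i\notin\{i_1,\dots,i_{l-1}\}$, the first contribution is at least $\theta s(1-s\|\mu\|_\infty)\ge0.9\,\gamma$.

For the second, note that $\sum_i\mu_i\|B^{-1}a_i\|_2^2\le\operatorname{tr}B^{-1}\le m/\eta$. By the Cauchy–Schwarz inequality and (A.5), its modulus is at most
$$\theta\eta\sqrt{K\gamma^2}\sqrt{sm/\eta}=K\sqrt\eta\,\gamma=0.1\,\gamma.$$

For the third, write the summand as the inner product of
$$(M_l+I)^{1/2}B^{1/2}w_l(i)\qquad\text{and}\qquad(M_l+I)^{-1/2}(M_l-I)B^{-1/2}a_i.$$
Because $B^{1/2}(M_l+I)B^{1/2}=\Sigma_{\nu_l}+\Sigma_\mu+2\eta I$, the squared norm of the first vector has $\mathcal E$-value at most $3K\gamma^2$, by (A.5). The matrix $M_l$ does not depend on $i$, and $B^{-1/2}\Sigma_\mu B^{-1/2}\preceq I$. Hence (A.2) and (A.3) bound the corresponding value for the second vector by $8smK/\Lambda$. The third contribution therefore has modulus at most
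$$\theta\sqrt{3K\gamma^2}\sqrt{8smK/\Lambda}=\gamma\sqrt{24K^3/\Lambda}=0.1\,\gamma.$$
Altogether $\mathbb E\langle y,a_J\rangle\ge0.7\,\gamma$, which contradicts (A.4). ∎

*Proof of Theorem 2.4.* Let $K$ be $c_0$ times the minimum in (2.3), where $c_0\le1/8$ is a small absolute constant. We show that $m>Ks/(100\varepsilon^2)$.

If $K<1$, this follows from Theorem 2.3, which gives $m\ge s/(34\varepsilon^2)$. Suppose then that $K\ge1$ and $m\le Ks/(100\varepsilon^2)$, so that $n/m\ge100R/K$. Since $2K\le\log R$, we have, for $\Lambda=2400K^3$ and an absolute constant $C$,
$$\log\big(K\Lambda(1+100K^2)^\Lambda\big)\le CK^3\log(2K)\le Cc_0^3\log R.$$
Choose $c_0$ so that $Cc_0^3\le1$. Then Lemma A.2 applies and gives $m>Ks/(100\varepsilon^2)$, a contradiction. ∎

## References

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

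[2] E. J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Math. Acad. Sci. Paris, 346 (2008), pp. 589–592.

[3] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best $k$-term approximation*, J. Amer. Math. Soc., 22 (2009), pp. 211–231.

[4] R. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity, 23 (2007), pp. 918–925.

[5] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields, 176 (2020), pp. 737–755.

[6] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity, 26 (2010), pp. 629–640.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[8] A. Garnaev and E. Gluskin, *On widths of the Euclidean ball*, Soviet Math. Dokl., 30 (1984), pp. 200–204.

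[9] P. Indyk and M. Ružić, *Near-optimal sparse recovery in the $L_1$ norm*, in Proc. 49th IEEE FOCS, 2008, pp. 199–207.

[10] R. Latała and P. Nayar, *Hadamard products and bounds on moments of random vectors*, Adv. Math., 375 (2020), 107414.

[11] J. Nelson, H. L. Nguyen, and D. P. Woodruff, *On deterministic sketching and streaming for sparse recovery and norm estimation*, Linear Algebra Appl., 441 (2014), pp. 152–167.

[12] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, *A scale-invariant approach for sparse signal recovery*, SIAM J. Sci. Comput., 41 (2019), pp. A3649–A3672.

[13] L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974), pp. 397–399.

[14] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, *Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing*, Appl. Comput. Harmon. Anal., 55 (2021), pp. 486–511.

[15] L. Yu and N.-J. Huang, *Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm*, arXiv:2605.25397, 2026.
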